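# Monotonicity and Universality of Payoffs in Networked Contest Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a networked contest game, players divide fixed budgets among bilateral Tullock lotteries, and a player may profit from giving resources away. In this work, we ask which laws relate equilibrium payoffs to budgets on every network. We prove that the payoffs are a monotone operator of the logarithms of the budgets, with a sharp quadratic remainder. Hence, a bilateral transfer that benefits the donor always benefits the recipient. Conversely, monotonicity is the only law at small scales. Up to additive constants and a rescaling of the budget variations, every finite strictly monotone table is exactly the payoff table of a group of players in some larger network. Further, when donors give to separate recipients and keep a positive reserve, their payoffs can approximate arbitrary continuous functions of the gifts, up to additive constants. Lastly, we show that mutually beneficial transfers can cycle and that the donation game can lack a pure equilibrium.

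**Index Terms—** Alliances, contest games, monotone operators, networks.

## I. Introduction

Agents that compete on several fronts must decide how to divide their resources. When the fronts form a network, a change in one budget propagates through the reactions of the other agents. Equilibria and comparative statics of such conflict networks are studied in [1]–[3].

These reactions can make it profitable to give resources away. This was shown for two players with a common adversary in [4], [5]. Later work on that three-agent setting treats lossy transfers [6], transfers of contests [7] and uncertain budgets [8]. Díaz-García, Bullo and Marden [9] moved to Tullock contests on general graphs. They show that a mutually beneficial transfer exists, for suitable parameters, whenever the two players are joined by a path other than a direct edge. They also propose gradient dynamics for choosing donations, and exhibit a four-node line where small gifts hurt the donor and some larger gifts help it.

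These results show what can happen, but say little about what cannot. In exchange economies, a gift can benefit the donor and harm the recipient [10], and an agent can gain by destroying part of its endowment [11]. For contests, the closest result we know is [8, Lemma 8]: in the three-agent coalitional General Lotto game, a transfer that benefits the donor also benefits the recipient. Its proof uses closed-form payoffs, which are not available on general networks.

In this work, we address two questions for the model of [9]: *which restrictions do equilibrium payoffs satisfy on every network as the budgets vary?* and *is everything else possible?* Our contributions are as follows. First, we prove a sharp inequality which implies that payoffs are monotone in the log-budgets. It excludes both paradoxes above, for changes of any size. Second, we prove that no further restriction survives when the budget variations may be scaled down, and we show that this rescaling is needed. This converse is in the spirit of the Sonnenschein–Mantel–Debreu theorem [12] and of Afriat's theorem [13], although it uses neither. Finally, we show that donors with separate recipients can face approximately arbitrary continuous payoffs, on any range of gifts bounded away from their whole budgets.

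Section II describes the model. Section III states the inequality and its converse. Section IV treats donation games, Section V gives numerical examples, and Section VI concludes. The proofs are in the Appendix.

## II. Model

### A. Contests on a Conflict Graph

Let $\mathcal G=(\mathcal P,\mathcal E,v)$ be a finite undirected graph without isolated nodes. Each node is a player, and each edge $\{i,j\}$ is an item of value $v_{ij}=v_{ji}>0$. Player $i$ has neighbors $\mathcal N_i$ and a budget $B_i>0$. It chooses efforts $x_{ij}\ge0$ with $\sum_{j\in\mathcal N_i}x_{ij}=B_i$ and receives

$$U_i=\sum_{j\in\mathcal N_i}v_{ij}\,p_{ij},\qquad p_{ij}=\frac{x_{ij}}{x_{ij}+x_{ji}},$$

where $p_{ij}=1/2$ if both efforts vanish. We write $V_i=\sum_{j\in\mathcal N_i} v_{ij}$ for the total value that player $i$ contests.

Equilibrium always means pure Nash equilibrium. We show below that equilibria exist and that their payoffs are unique. These payoffs are denoted by $U_i^*(B)$.

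### B. Budgetary Transfers and Environments

A transfer $\tau\in[0,B_a)$ from player $a$ to player $b$ gives the budgets $\tilde B_a=B_a-\tau$ and $\tilde B_b=B_b+\tau$. Tildes mark quantities after a change of budgets, and $\Delta U_i=\tilde U_i-U_i$. The transfer is *mutually beneficial* if $\Delta U_a>0$ and $\Delta U_b>0$.

An *environment* for players $1,\dots,k$ is a connected conflict graph that contains them, together with fixed budgets for its remaining *background* players. It defines a map $U^*:\mathbb R^k_{>0}\to\mathbb R^k$ from the budgets of the $k$ players to their payoffs.

A map $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. Products and exponentials of vectors are taken entrywise.

## III. Characterization of Equilibrium Payoffs in Networked Contest Games

Our first main result compares any two equilibria on the same graph.

**Theorem 1.** *Consider any conflict graph, any positive budget vectors $B$ and $\tilde B$, and any equilibria for them. Then*

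$$\sum_{i\in\mathcal P}\Delta U_i\,\log\frac{\tilde B_i}{B_i}\;\ge\;2\sum_{\{i,j\}\in\mathcal E}v_{ij}\,(\tilde p_{ij}-p_{ij})^2. \tag{1}$$

*The constant $2$ cannot be increased, even for bilateral transfers on a triangle.*

Taking $\tilde B=B$ shows that the equilibrium probabilities and payoffs are unique. Since $|\Delta U_i|\le V_i$, they are also continuous in $B$.

Players with unchanged budgets drop out of the left side of (1). Thus, $z\mapsto U^*(e^z)$ is monotone in every environment. Our second main result is the converse.

**Theorem 2.** *Fix $k\ge1$ and reference budgets $\bar B\in\mathbb R^k_{>0}$.*

*(i) Let $z^t,y^t\in\mathbb R^k$ for $t=1,\dots,T$, with the $y^t$ pairwise distinct. There exist an environment, a scale $\eta>0$ and a vector $c$ such that*

$$U^*(\bar Be^{\eta z^t})=c+y^t\quad\text{for all }t$$

*if and only if*

$$\langle y^t-y^s,\,z^t-z^s\rangle>0\quad\text{for all }t\ne s. \tag{2}$$

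*In that case, every sufficiently small $\eta$ admits such an environment with $3k+T+2$ background players.*

*(ii) A continuous map $F:\mathbb R^k\to\mathbb R^k$ is a locally uniform limit of maps $z\mapsto U^*(\bar Be^{\eta z})-c$, where the environment, $\eta>0$ and $c$ may vary, if and only if $F$ is monotone.*

### A. Consequences for Budgetary Transfers

Theorem 1 reduces the search for alliances to a condition on the donor alone.

**Corollary 1.** *The following hold on every conflict graph.*

*(i) If a transfer from $a$ to $b$ has $\Delta U_a\ge0$, then*

$$\frac{\Delta U_b}{B_b}\ge\frac{\Delta U_a}{B_a}.$$

*In particular, a transfer is mutually beneficial if and only if it strictly benefits the donor.*

*(ii) If every member of a nonempty group discards part of its budget and all other budgets are fixed, then some member does not gain. In particular, $U_i^*$ is nondecreasing in $B_i$.*

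### B. Per-unit Costs with Zero Entries

We use the per-unit-cost parametrization of [9], extended to allow zero costs. A player with zero cost is so rich that all its opponents concede. Such players act as switches in the proof of Theorem 2.

For $\lambda\ge0$ with $\lambda_i+\lambda_j>0$ on every edge, define

$$p_{ij}(\lambda)=\frac{\lambda_j}{\lambda_i+\lambda_j},\qquad x_{ij}(\lambda)=\frac{v_{ij}\lambda_j}{(\lambda_i+\lambda_j)^2},\qquad X_i(\lambda)=\sum_{j\in\mathcal N_i}x_{ij}(\lambda). \tag{3}$$

We say that $\lambda$ *supports* $B$ if $X_i(\lambda)\le B_i$ for all $i$, with equality whenever $\lambda_i>0$. In that case,

$$\lambda_iB_i=\lambda_iX_i(\lambda)=\sum_{j\in\mathcal N_i}v_{ij}p_{ij}p_{ji}=:D_i\le V_i. \tag{4}$$

**Lemma 1.** *Every positive budget vector $B$ has a supporting vector. The winning probabilities of the equilibria are exactly the vectors $p(\lambda)$ with $\lambda$ supporting $B$.*

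Existence is known in more general models [2]. We include a short proof because we need this exact form.

### C. Overview of the Proofs

*1) The inequality:* By (4), positive costs satisfy $\log B_i=-\log\lambda_i+\log D_i$. The first term contributes a sum of symmetrized relative entropies to (1). The contribution of the second term can be negative. We control it by interpolating linearly between the two vectors of winning probabilities.

*2) Exact interpolation:* All our realization results come from the following statement, which has no smallness assumption.

**Proposition 1.** *Let $M$ and $B^t,W^t$, $t=1,\dots,T$, be vectors in $\mathbb R^k_{>0}$ with*

$$(B_i^t)^2W_i^t<M_i\ \text{ for all }i,t,\qquad \langle W^t-W^s,B^t-B^s\rangle>0\ \text{ for all }t\ne s. \tag{5}$$

*Then there is an environment with $3k+T+2$ background players such that*

$$U_i^*(B^t)=V_i+B_i^tW_i^t-\frac{M_i}{B_i^t}\quad\text{for all }i,t. \tag{6}$$

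*Moreover, $U_i^*(B)\ge V_i-M_i/B_i$ for every $B\in\mathbb R^k_{>0}$.*

The environment has one switch player for each index $t$. At the budgets $B^t$, only switch $t$ is contested, so its items can be tuned without affecting the other rows of the table. The second condition in (5) lets us keep all the other switches uncontested.

*3) From tables to maps:* Theorem 1 prevents oscillation between interpolation points. We use the following standard fact, whose proof is Minty's argument [14].

**Lemma 2.** *Let $F_n:\mathbb R^k\to\mathbb R^k$ be monotone, and let $F$ be continuous on an open set $\Omega$. If $F_n\to F$ pointwise on a dense subset of $\Omega$, then the convergence is uniform on compact subsets of $\Omega$.*

*4) The role of the scale:* The scale $\eta$ in Theorem 2 cannot be prescribed in advance.

**Proposition 2.** *On any conflict graph, fix all budgets except that of player $a$, and let $f(\beta)$ be its equilibrium payoff when $B_a=\beta$. Then*

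$$f(4)-f(3)\le15\,\big(f(3)-f(2)\big).$$

Thus the increasing payoffs $c,\,c+1,\,c+17$ cannot occur at the budgets $2,3,4$. By Theorem 2, they do occur at $2^\eta,3^\eta,4^\eta$ for small $\eta$.

## IV. Design of Budgetary Transfers

We now consider donation games, as in [9, Sec. IV]. The donors simultaneously choose gifts to their permitted recipients, and then the contest game is played. Corollary 1 ties the payoff of a recipient to that of its donor. The payoffs of the donors, taken alone, are essentially unrestricted.

**Theorem 3.** *Consider $2m$ distinct players $a_1,b_1,\dots,a_m,b_m$ with given positive budgets, where $a_i$ gives $\tau_i$ to $b_i$. Let $K=\prod_i[0,\bar\tau_i]$ with $0<\bar\tau_i<B_{a_i}$. For every continuous $u:K\to\mathbb R^m$ and every $\varepsilon>0$, there are an environment and constants $c_i$ such that the payoffs after the transfers satisfy*

$$\big|U^*_{a_i}(\tau)-c_i-u_i(\tau)\big|\le\varepsilon\quad\text{for all }\tau\in K\text{ and all }i.$$

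No rescaling of the gifts is involved here. For instance, take $m=1$, $u(\tau)=\sin\omega\tau$ and $\varepsilon<1/2$. The donor gains at every maximum of $u$ and loses at every minimum. By Corollary 1, the set of mutually beneficial transfers can therefore have arbitrarily many connected components.

The next result shows that Nash-seeking dynamics may have no equilibrium to find.

**Proposition 3.** *Let each donor $a$ choose any gift in $[0,B_a)$.*

*(i) On every conflict graph, the game in which two players may donate to each other, and nobody else donates, has a pure equilibrium.*

*(ii) There is an instance with two donors, each giving to its own passive recipient, that has no pure equilibrium.*

## V. Numerical Examples

First, consider the three-node line of [9], with budgets $(6,6,1)$ and item values $2$ and $10$. A unit transfer from player 1 to player 3 gives $\Delta U_1\approx0.0914$ and $\Delta U_3\approx1.0144$. The two sides of (1) are approximately $0.686$ and $0.214$.

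Next, we show that mutually beneficial transfers need not terminate. Apply Proposition 1 with $k=T=3$, $M_i=900$ and the data in Table I. Every product $(B_i^t)^2W_i^t$ is at most $810$, and every inner product in (5) equals $1$. Hence, a network of 17 players has exactly the listed payoffs.

**Table I.** A cycle of mutually beneficial transfers.

| $t$ | $B^t$ | $W^t$ | $U^*(B^t)-V$ |
|---|---|---|---|
| 1 | $(10,9,9)$ | $(6,1,10)$ | $(-30,-91,-10)$ |
| 2 | $(9,10,9)$ | $(10,6,1)$ | $(-10,-30,-91)$ |
| 3 | $(9,9,10)$ | $(1,10,6)$ | $(-91,-10,-30)$ |

Player 1 passes one unit to player 2, who passes it to player 3, who returns it to player 1. At each step, the donor gains 20 and the recipient gains 61. After three steps, the budgets are back where they started.

## VI. Conclusions

We proved that equilibrium payoffs in networked Tullock lotteries are monotone in the log-budgets. Up to additive constants and a rescaling of the budget variations, this is the only restriction on the payoffs of a group of players. The inequality rules out gifts that help the donor and hurt the recipient. It leaves room for oscillating payoffs, cycles of alliances and donation games without pure equilibria.

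Our constructions use widely separated values and budgets, and their additive constants are large. It remains open which payoff maps arise when these quantities are bounded. Another open problem is the exact characterization at a prescribed scale, where Proposition 2 shows that further inequalities appear.

## References

[1] J. Franke and T. Öztürk, "Conflict networks," *Journal of Public Economics*, vol. 126, pp. 104–113, 2015.

[2] J. Xu, Y. Zenou, and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *Journal of Economic Theory*, vol. 206, 105571, 2022.

[3] S. Cortes-Corrales and P. M. Gorny, "How strength asymmetries shape multi-sided conflicts," *Economic Theory*, 2024.

[4] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *Journal of Public Economic Theory*, vol. 14, no. 4, pp. 653–676, 2012.

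[5] D. Rietzke and B. Roberson, "The robustness of 'enemy-of-my-enemy-is-my-friend' alliances," *Social Choice and Welfare*, vol. 40, no. 4, pp. 937–956, 2013.

[6] V. Shah, K. Paarporn, and J. R. Marden, "Inefficient alliance formation in coalitional Blotto games," arXiv:2409.06899, 2024.

[7] V. Shah and J. R. Marden, "Alliance mechanisms in General Lotto games," arXiv:2601.21319, 2026.

[8] E. Hakobyan, V. Shah, and J. R. Marden, "Forming alliances in the fog of war: A General Lotto perspective," arXiv:2610.00608, 2026.

[9] G. Díaz-García, F. Bullo, and J. R. Marden, "Strategic coalitions in networked contest games," arXiv:2408.00883, 2024.

[10] J. N. Bhagwati, R. A. Brecher, and T. Hatta, "The generalized theory of transfers and welfare: Bilateral transfers in a multilateral world," *American Economic Review*, vol. 73, no. 4, pp. 606–618, 1983.

[11] R. J. Aumann and B. Peleg, "A note on Gale's example," *Journal of Mathematical Economics*, vol. 1, pp. 209–211, 1974.

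[12] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, pp. 15–21, 1974.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, pp. 67–77, 1967.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

## Appendix

### A. Proof of Lemma 1

Suppose that $\lambda$ supports $B$. Let each player with $\lambda_i>0$ play $x_{ij}(\lambda)$. Let each player with $\lambda_i=0$ exhaust its budget with efforts $x_{ij}\ge x_{ij}(\lambda)=v_{ij}/\lambda_j$. The latter players face zero efforts and win all their items.

If $\lambda_i>0$, then $x_{ij}$ maximizes the concave function $x\mapsto v_{ij}x/(x+x_{ji})-\lambda_ix$ on $[0,\infty)$. Indeed, its derivative vanishes at $x_{ij}$ when $\lambda_j>0$, and is nonpositive at $x_{ij}=0$ when $\lambda_j=0$. Summing over $j$ shows that player $i$ best responds. We thus have an equilibrium with probabilities $p(\lambda)$.

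Conversely, let $x$ be an equilibrium. No edge has $x_{ij}=x_{ji}=0$, since either player could then win that item by diverting an arbitrarily small effort from an item on which it spends. The first-order conditions therefore give multipliers $\lambda_i\ge0$ with

$$\frac{v_{ij}x_{ji}}{(x_{ij}+x_{ji})^2}\le\lambda_i,\quad\text{with equality if }x_{ij}>0.$$

If both efforts on an edge are positive, these equalities give (3). If $x_{ij}>0=x_{ji}$, they give $\lambda_i=0$ and $\lambda_j\ge v_{ij}/x_{ij}$. Then $x_{ji}=x_{ji}(\lambda)$, $x_{ij}\ge x_{ij}(\lambda)$ and $p_{ij}=1=p_{ij}(\lambda)$. Hence $\lambda$ supports $B$ and yields the equilibrium probabilities.

For existence, apply Brouwer's theorem to the map $\lambda_i\mapsto(\epsilon+\lambda_iX_i(\lambda))/B_i$ on $\prod_i[\epsilon/B_i,(\epsilon+V_i)/B_i]$. A fixed point satisfies $\lambda_i(B_i-X_i(\lambda))=\epsilon$. In particular,

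$$\frac{v_{ij}}{\lambda_i+\lambda_j}=x_{ij}(\lambda)+x_{ji}(\lambda)\le B_i+B_j.$$

The fixed points are thus bounded, with $\lambda_i+\lambda_j$ bounded away from zero on every edge. Any limit point as $\epsilon\to0$ supports $B$. ∎

### B. Proof of Theorem 1 and Corollary 1

Let $\lambda$ and $\tilde\lambda$ be supporting vectors for the two equilibria. Put $\delta_{ij}=\tilde p_{ij}-p_{ij}=-\delta_{ji}$, so that $\Delta U_i=\sum_jv_{ij}\delta_{ij}$.

*Positive costs.* Assume first that $\lambda,\tilde\lambda>0$. By (4),

$$\log\frac{\tilde B_i}{B_i}=\log\frac{\lambda_i}{\tilde\lambda_i}+\log\frac{\tilde D_i}{D_i}.$$

For $\theta\in[0,1]$, let $P_{ij}=p_{ij}+\theta\delta_{ij}\in(0,1)$, so that $P_{ij}+P_{ji}=1$. Since $\lambda_j/\lambda_i=p_{ij}/p_{ji}$, grouping terms by edges gives

$$\sum_i\Delta U_i\log\frac{\lambda_i}{\tilde\lambda_i}
=\sum_{\mathcal E}v_{ij}\delta_{ij}\Big(\log\frac{\tilde p_{ij}}{\tilde p_{ji}}-\log\frac{p_{ij}}{p_{ji}}\Big)
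=\int_0^1\sum_{\mathcal E}\frac{v_{ij}\delta_{ij}^2}{P_{ij}P_{ji}}\,d\theta. \tag{7}$$

Now define

$$D_i(\theta)=\sum_jv_{ij}P_{ij}P_{ji},\qquad A_i=\sum_jv_{ij}P_{ij}\delta_{ij},\qquad C_i=\sum_jv_{ij}P_{ji}\delta_{ij}.$$

For every $\theta$ we have $\Delta U_i=C_i+A_i$ and $D_i'(\theta)=C_i-A_i$. The Cauchy–Schwarz inequality gives $A_i^2\le D_i(\theta)\sum_jv_{ij}\delta_{ij}^2P_{ij}/P_{ji}$. Therefore,

$$\Delta U_i\log\frac{\tilde D_i}{D_i}=\int_0^1\frac{C_i^2-A_i^2}{D_i(\theta)}\,d\theta\ \ge\ -\int_0^1\sum_jv_{ij}\delta_{ij}^2\frac{P_{ij}}{P_{ji}}\,d\theta. \tag{8}$$

Sum (8) over $i$ and add (7). The coefficient of $v_{ij}\delta_{ij}^2$ in the integrand is

$$\frac{1-P_{ij}^2-P_{ji}^2}{P_{ij}P_{ji}}=2,$$

which proves (1).

*Zero costs.* In general, add $\epsilon>0$ to every entry of $\lambda$ and $\tilde\lambda$, and apply the previous case to the budgets that (3) assigns to these vectors. The entries of $X(\lambda)$ and $X(\tilde\lambda)$ are positive. Letting $\epsilon\to0$ therefore gives (1) with these two vectors in place of $B$ and $\tilde B$.

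If $B_i>X_i(\lambda)$, then $\lambda_i=0$, so $U_i=V_i$ and $\Delta U_i\le0$. Similarly, $\tilde B_i>X_i(\tilde\lambda)$ implies $\Delta U_i\ge0$. In both cases, restoring the true budget cannot decrease the left side of (1).

*Sharpness.* Take a triangle with $v_{12}=1$ and $v_{13}=v_{23}=\gamma\Lambda$. Let

$$\lambda=(\tfrac23,\tfrac13,\Lambda),\qquad \tilde\lambda=(\tfrac13,\tfrac23,\Lambda),\qquad B=X(\lambda),\qquad \tilde B=X(\tilde\lambda).$$

By symmetry, $\tilde B=(B_2,B_1,B_3)$, so the change is a bilateral transfer. As $\Lambda\to\infty$, we have $B_1\to\gamma+\frac13$, $B_2\to\gamma+\frac23$ and $\Delta U_1=-\Delta U_2\to\frac{1+\gamma}3$. The left side of (1) thus tends to

$$\frac{2(1+\gamma)}3\log\frac{3\gamma+2}{3\gamma+1},$$

which tends to $2/9$ as $\gamma\to\infty$. The sum on the right side is at least $v_{12}\delta_{12}^2=1/9$, so no constant above $2$ is valid.

*Corollary 1.* For a transfer $\tau>0$ with $\Delta U_a\ge0$, inequality (1) gives

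$$\Delta U_b\log(1+\tau/B_b)\ge-\Delta U_a\log(1-\tau/B_a)\ge\tau\,\Delta U_a/B_a.$$

Thus $\Delta U_b\ge0$, and $\log(1+\tau/B_b)\le\tau/B_b$ yields (i). In (ii), if all members gained, the left side of (1) would be negative. ∎

### C. Proof of Proposition 1

*Step 1: Switches.* Suppose we have a *core* graph on $\{1,\dots,k\}\cup H$, positive cost vectors $\lambda^1,\dots,\lambda^T$ on it, and budgets $B_j$ for $j\in H$. With $X$ computed in the core, assume that $X_i(\lambda^t)=B_i^t$ for $i\le k$, and that

$$R_j^t:=B_j-X_j(\lambda^t)>0\quad(j\in H),\qquad
Q_{ts}:=\sum_{j\in H}R_j^t\lambda_j^t\Big(1-\frac{\lambda_j^t}{\lambda_j^s}\Big)>0\quad(t\ne s). \tag{9}$$

For $\mu>0$, add players $h_1,\dots,h_T$, each adjacent to all of $H$, with

$$v_{jh_t}=\frac{R_j^t(\lambda_j^t+\mu)^2}{\mu},\qquad B_{h_t}=\frac1\mu\sum_{j\in H}R_j^t\lambda_j^t.$$

Extend $\lambda^t$ by giving cost $\mu$ to $h_t$ and cost $0$ to the other new players.

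Under $\lambda^t$, each $j\in H$ spends $R_j^t$ against $h_t$ and nothing against the other switches, so it spends exactly $B_j$. Player $h_t$ spends exactly $B_{h_t}$. Under $\lambda^s$ with $s\ne t$, player $h_t$ has zero cost, and

$$\mu\big(B_{h_t}-X_{h_t}(\lambda^s)\big)=\sum_{j\in H}R_j^t\Big(\lambda_j^t-\frac{(\lambda_j^t+\mu)^2}{\lambda_j^s}\Big)\longrightarrow Q_{ts}>0\quad\text{as }\mu\to0.$$

Hence, for small $\mu$, each extended $\lambda^t$ supports the budgets $B^t$ together with the fixed background budgets.

It remains to build a core that satisfies (9) and has the payoffs (6). It will consist of $2k+1$ disjoint edges depending on a small parameter $\epsilon>0$.

*Step 2: Edges that set the payoffs.* Put $L_i^t=M_i/B_i^t-B_i^tW_i^t$, which is positive by (5). Join each $i\le k$ to a new player $i'\in H$, and set

$$v_{ii'}=\frac1\epsilon,\qquad B_{i'}=\epsilon M_i,\qquad \lambda_i^t=\frac{L_i^t(1-\epsilon L_i^t)}{B_i^t},\qquad \lambda_{i'}^t=\frac{(1-\epsilon L_i^t)^2}{\epsilon B_i^t}.$$

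By (3),

$$p_{ii'}=1-\epsilon L_i^t,\qquad x_{ii'}=B_i^t,\qquad x_{i'i}=\frac{\epsilon B_i^tL_i^t}{1-\epsilon L_i^t}.$$

Thus player $i$ spends $B_i^t$ and receives $V_i-L_i^t$, as (6) requires. Also,

$$R_{i'}^t=\epsilon\big((B_i^t)^2W_i^t+O(\epsilon)\big),$$

which is positive for small $\epsilon$. As $\epsilon\to0$, we have $R_{i'}^t\lambda_{i'}^t\to B_i^tW_i^t$ and $\lambda_{i'}^t/\lambda_{i'}^s\to B_i^s/B_i^t$. The total contribution of the players $i'$ to $Q_{ts}$ therefore tends to

$$\langle W^t,\,B^t-B^s\rangle. \tag{10}$$

*Step 3: Edges that cancel the antisymmetric part of (10).* Given positive numbers $\nu^t,\xi^t$, take an edge between two new players $j,l\in H$ with

$$v_{jl}=B_j=\epsilon^{-6},\qquad B_l=\epsilon^{-3},\qquad \lambda_j^t=\epsilon^3(1-\epsilon\nu^t),\qquad \lambda_l^t=1+\epsilon^2\xi^t.$$

Then $x_{jl}=\epsilon^{-6}(1-\epsilon^2\xi^t+O(\epsilon^3))$ and $x_{lj}=\epsilon^{-3}(1-\epsilon\nu^t+O(\epsilon^2))$. Hence

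$$R_j^t=\epsilon^{-4}\big(\xi^t+O(\epsilon)\big),\qquad R_l^t=\epsilon^{-2}\big(\nu^t+O(\epsilon)\big),$$

and both are positive for small $\epsilon$. Moreover,

$$1-\frac{\lambda_j^t}{\lambda_j^s}=\frac{\epsilon(\nu^t-\nu^s)}{1-\epsilon\nu^s},\qquad 1-\frac{\lambda_l^t}{\lambda_l^s}=\frac{\epsilon^2(\xi^s-\xi^t)}{1+\epsilon^2\xi^s}.$$

The contribution of $j$ and $l$ to $Q_{ts}$ thus tends to

$$\xi^t(\nu^t-\nu^s)+\nu^t(\xi^s-\xi^t)=\nu^t\xi^s-\nu^s\xi^t.$$

Use one such edge with $(\nu^t,\xi^t)=(W_i^t,B_i^t/2)$ for each $i\le k$, and one more with $(\nu^t,\xi^t)=(1,\langle W^t,B^t\rangle/2)$. Together with (10), we obtain

$$\begin{aligned}\lim_{\epsilon\to0}Q_{ts}&=\langle W^t,B^t-B^s\rangle+\tfrac12\big(\langle W^t,B^s\rangle-\langle W^s,B^t\rangle\big)+\tfrac12\big(\langle W^s,B^s\rangle-\langle W^t,B^t\rangle\big)\\&=\tfrac12\langle W^t-W^s,B^t-B^s\rangle>0.\end{aligned}$$

*Step 4: Conclusion.* Fix $\epsilon$ so small that all core costs are positive and (9) holds. Then fix $\mu$ as in Step 1. The resulting graph is connected and has $k+2(k+1)+T$ background players. Lemma 1 and the uniqueness of payoffs give (6).

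Finally, at any budgets, player $i\le k$ spends $B_i$ on its only item and faces an effort of at most $\epsilon M_i$. The item has value $1/\epsilon$, so $V_i-U_i^*(B)\le M_i/B_i$. ∎

### D. Proof of Lemma 2

It suffices to show, along any subsequence, that $z_n\to z\in\Omega$ implies $F_n(z_n)\to F(z)$. For every $w$ in the dense set,

$$\langle F_n(z_n)-F_n(w),\,z_n-w\rangle\ge0.$$

Suppose that $F_n(z_n)$ is unbounded. Dividing by its norm and passing to a subsequence gives a unit vector $e$ with $\langle e,z-w\rangle\ge0$ for all such $w$. This is impossible because $\Omega$ is open.

Hence the sequence is bounded. By density and continuity, each of its limit points $y$ satisfies $\langle y-F(w),z-w\rangle\ge0$ for all $w\in\Omega$. Take $w=z+\epsilon(y-F(z))$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $y=F(z)$. ∎

### E. Proof of Theorem 2

(i) If $y^t\ne y^s$, some winning probability differs between the two equilibria. The right side of (1) is then positive, which gives (2).

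Conversely, assume (2). After a common translation, we may assume that $0<y_i^t<C$ for some constant $C$. Put

$$B^t=\bar Be^{\eta z^t},\qquad M_i=C\bar B_i,\qquad W_i^t=\frac{y_i^t-C+M_i/B_i^t}{B_i^t}=\frac{y_i^t}{\bar B_i}+O(\eta).$$

As $\eta\to0$, we have $(B_i^t)^2W_i^t\to\bar B_iy_i^t\in(0,M_i)$ and

$$\langle W^t-W^s,B^t-B^s\rangle=\eta\,\langle y^t-y^s,z^t-z^s\rangle+O(\eta^2).$$

Proposition 1 therefore applies for all small $\eta$, and gives $U_i^*(B^t)=V_i-C+y_i^t$.

(ii) The approximating maps are monotone by Theorem 1, and limits preserve monotonicity. Conversely, let $F$ be continuous and monotone, and let $z^1,z^2,\dots$ be a dense sequence of distinct points. The values $y^t=F(z^t)+z^t/T$, $t\le T$, satisfy (2). By (i), some map $F_T$ of the required form interpolates them. Then $F_T(z^t)\to F(z^t)$ for each $t$, and Lemma 2 applies. ∎

### F. Proof of Proposition 2

We use a variational comparison of two equilibria, in the spirit of [2]. Let $\lambda,\tilde\lambda$ support budgets that differ only by $\tilde B_a=B_a+1$. Define

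$$e_{ij}=(\lambda_i-\tilde\lambda_i)\big(x_{ij}(\tilde\lambda)-x_{ij}(\lambda)\big).$$

The support conditions give

$$\sum_je_{ij}\le(\lambda_i-\tilde\lambda_i)(\tilde B_i-B_i). \tag{11}$$

On an edge, abbreviate $p=p_{ij}$, $q=p_{ji}$, $\delta=\tilde p-p$ and $\rho=(\lambda_i+\lambda_j)/(\tilde\lambda_i+\tilde\lambda_j)$. Note that

$$\delta\le p\tilde q+q\tilde p=pq+\tilde p\tilde q+\delta^2. \tag{12}$$

By (3) and (12),

$$e_{ij}+e_{ji}=v_{ij}\big[(\rho+\rho^{-1})(p\tilde q+q\tilde p)-2pq-2\tilde p\tilde q\big]\ge2v_{ij}\delta^2. \tag{13}$$

Summing (11) over all players gives $0\le2\sum_{\mathcal E}v_{ij}\delta_{ij}^2\le\lambda_a-\tilde\lambda_a$. With (4) and (12), this yields

$$\Delta U_a\le D_a+\tilde D_a+\tfrac12\lambda_a\le\lambda_a\big(B_a+\tilde B_a+\tfrac12\big). \tag{14}$$

We claim also that

$$\Delta U_a\ge\tilde\lambda_a/2. \tag{15}$$

If $\tilde\lambda_a=0$, this follows from Corollary 1(ii). Otherwise, put $g=\lambda_a/\tilde\lambda_a\ge1$. If $g=1$, all $\delta_{ij}$ vanish and (4) forces $B_a=\tilde B_a$. Hence $g>1$.

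Summing (11) over $i\ne a$ and using (13) gives $\sum_{j\in\mathcal N_a}e_{ja}\le0$. With $p=p_{aj}$,

$$e_{ja}=v_{aj}\Big[g\,\frac{p\tilde q^2}{q}+\frac1g\,\frac{\tilde pq^2}{\tilde q}-pq-\tilde p\tilde q\Big].$$

Here $p\tilde q^2/q=\tilde p\tilde q-\delta+\delta^2/q$ and $\tilde pq^2/\tilde q=pq+\delta+\delta^2/\tilde q$. Dropping the squares, we get

$$g(\tilde D_a-\Delta U_a)+g^{-1}(D_a+\Delta U_a)\le D_a+\tilde D_a.$$

Since $g>1$, this rearranges to $(g+1)\Delta U_a\ge g\tilde D_a-D_a=\lambda_a=g\tilde\lambda_a$, which proves (15).

Finally, fix one supporting vector at the budget $3$, and let $\ell$ be its entry for player $a$. Then (14) gives $f(4)-f(3)\le15\ell/2$, and (15) gives $f(3)-f(2)\ge\ell/2$. ∎

### G. Proof of Theorem 3

By polynomial approximation and subtraction of constants, we may assume that $u$ is Lipschitz and has negative entries. Choose any

$$M_0>\max_{i,\ \tau\in K}(B_{a_i}-\tau_i)\,|u_i(\tau)|.$$

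Write $B_a,B_b\in\mathbb R^m$ for the initial budgets of the donors and recipients, and $(\beta,\gamma)$ for their variable budgets. Let $\pi$ be the Euclidean projection onto $K$. Define

$$d(\gamma)=B_a-\pi(\gamma-B_b),\qquad
\psi_i(\gamma)=\frac{u_i(\pi(\gamma-B_b))}{d_i(\gamma)}+\frac{M_0}{d_i(\gamma)^2}-d_i(\gamma).$$

The entries of $d$ are bounded away from zero, so $\psi$ has a Lipschitz constant $\ell$. For $N>\ell^2/4$, set $W(\beta,\gamma)=(\beta+\psi(\gamma),\,N\gamma)$. Between any two distinct points,

$$\langle\Delta W,(\Delta\beta,\Delta\gamma)\rangle\ge\|\Delta\beta\|^2-\ell\|\Delta\beta\|\|\Delta\gamma\|+N\|\Delta\gamma\|^2>0.$$

Consider the compact set

$$\Gamma=\{(B_a-\pi\tau,\ B_b+\tau):0\le\tau_i\le B_{a_i}\}\subset\mathbb R^{2m}_{>0}.$$

On $\Gamma$ we have $\beta=d(\gamma)$, and hence

$$\beta_i^2W_{a_i}=M_0+\beta_iu_i(\pi\tau)\in(0,M_0). \tag{16}$$

Set $M_{a_i}=M_0$ and choose $M_{b_i}>N(B_{a_i}+B_{b_i})^3$. Then positivity of $W$ and the first condition in (5) hold on $\Gamma$. By continuity, they hold on an open neighborhood $\Omega\subset\mathbb R^{2m}_{>0}$ of $\Gamma$.

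Apply Proposition 1 to the first $T$ points of a dense sequence of distinct points in $\Omega$. In logarithmic coordinates, the resulting maps $U^*-V$ are monotone by Theorem 1. By Lemma 2, their donor entries converge to $\beta_iW_{a_i}-M_0/\beta_i$, uniformly on $\Gamma$. By (16), this limit is $u_i(\pi\tau)$. Thus, for large $T$,

$$\big|U_{a_i}^*(B_a-\pi\tau,B_b+\tau)-V_{a_i}-u_i(\pi\tau)\big|\le\varepsilon\quad\text{whenever }0\le\tau\le B_a. \tag{17}$$

For $\tau\in K$, this is the claim. ∎

### H. Proof of Proposition 3

(i) Write the payoffs as continuous functions of the net transfer $\tau\in(-B_b,B_a)$ from $a$ to $b$. At any budgets, (3) and (4) give

$$v_{aj}p_{aj}^2=\lambda_jx_{aj}(\lambda)\le V_jB_a/B_j.$$

Hence a donor's payoff tends to zero as its remaining budget does. Since payoffs are nonnegative, $U_a^*$ has a maximizer $\tau_+$ on $[0,B_a)$, and $U_b^*$ has a maximizer $\tau_-$ on $(-B_b,0]$.

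Suppose that $U_b^*(\tau_+)\ge U_b^*(\tau_-)$. Let $a$ give $\tau_+$ and let $b$ give nothing. Player $a$ best responds by definition. A deviation of $b$ leads to a net transfer $\tau\le\tau_+$.

- If $\tau\le0$, then $U_b^*(\tau)\le U_b^*(\tau_-)\le U_b^*(\tau_+)$.
- If $\tau\ge0$, then moving from $\tau$ to $\tau_+$ is a transfer that does not hurt its donor $a$. Corollary 1(i) gives $U_b^*(\tau)\le U_b^*(\tau_+)$.

We therefore have an equilibrium.

Otherwise, moving from $\tau_+$ to $\tau_-$ is a transfer that benefits its donor $b$. Corollary 1(i) gives $U_a^*(\tau_-)\ge U_a^*(\tau_+)$, and the same argument applies with the roles exchanged.

(ii) Give all four players budget $1$. Let $K=[0,0.9]^2$ and $\phi(s)=100\max\{s-0.8,0\}$, and define

$$u_1=-2-|\tau_1-\tau_2|-\phi(\tau_1),\qquad u_2=-2+|\tau_1-\tau_2|-\phi(\tau_2).$$

These functions are negative and Lipschitz on $K$, and $(1-\tau_i)|u_i|\le2.9$. Use the construction of Appendix G with $M_0=3$ and $\varepsilon=0.05$. By the last claim of Proposition 1, a donor that gives nothing receives at least $V_{a_i}-3$. Now consider any $\tau\in[0,1)^2$.

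Suppose that $I=\{i:\tau_i>0.9\}$ is nonempty. The actual budgets arise from $(B_a-\pi\tau,B_b+\tau)$ by lowering the budgets of the donors in $I$. By Corollary 1(ii) and (17), some donor $a_i$ with $i\in I$ receives at most

$$V_{a_i}+u_i(\pi\tau)+0.05<V_{a_i}-11.$$

That donor gains by giving nothing.

Otherwise, $\tau\in K$ and $u_1(\tau)+u_2(\tau)\le-4$. Donor $a_1$ can obtain $u_1\ge-2.1$ by giving $\min\{\tau_2,0.8\}$. Donor $a_2$ can obtain $u_2\ge-1.6$ by giving either $0$ or $0.8$. These two bounds add up to $-3.7$, so some donor can raise its $u_i$ by at least $0.15$. By (17), its true payoff then rises by at least $0.05$.

Hence no profile is an equilibrium. ∎
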